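# Burning Bridges by Pigeon Post: How to Compute Without Disconnecting the Network, and When One Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message sent by carrier pigeon, or under a one-time pad, destroys the link that carried it. Bentert, Kutten, Melnyk, Milentijević and Schmid asked how a distributed algorithm can compute in such a network without disconnecting it. If the topology is known, constant edge connectivity suffices. We study unknown multigraphs on $n$ nodes, in which messages have unbounded size, nodes know their neighbors, and all nodes except the initiators sleep until they receive a message.

For general pigeon networks the answer is negative. A single broadcast must sometimes disconnect a network of connectivity $\Omega(\sqrt n/\log n)$. Preserving half of the connectivity requires connectivity $\Omega(n/\log^2 n)$, and $O(n)$ is sufficient.

Symmetry helps exponentially. If pigeons are stocked in opposite pairs, a single initiator can have any function computed while spending less than half of every cut, and the connectivity needed is $\Theta(\log n)$. If each undirected edge is a pad that carries just one message, the threshold for broadcasting without disconnecting is $\Theta(\log n)$. In such pad networks, connectivity $O(\log^4 n)$ suffices for arbitrary asynchronous computation, given the connectivity and a polynomial bound on $n$. These algorithms are randomized, and the lower bounds hold for randomized algorithms.

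## 1 Introduction

A fiber is none the worse for having carried a message. A pigeon, having flown home, regards its career as complete. A pigeon network therefore wears out with use, and a careless protocol may well be the last one it ever runs.

Bentert et al. [5] introduced an algorithmic model of pigeon post, related it to Shannon's one-time pads, and studied how a central planner should breed and schedule the birds. They closed by asking for distributed algorithms, and in particular for ways to compute that leave the network connected.

For a planner with a map, this is a packing problem that was settled only recently. Bang-Jensen, Jian, Lu and Wang [3] proved that every $3k$-arc-connected directed multigraph has $k$ spanning in-trees and $k$ spanning out-trees with a common root, all arc-disjoint. One pair of trees collects and distributes all information, and the others keep the network $(k-1)$-connected. Connectivity 6 is thus enough to survive, and about a third of the connectivity can always be retained.

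A distributed algorithm has no map. It can find out whether a link was dispensable only by spending links. We study how much connectivity this ignorance costs.

**Our Contributions.** Call a run *safe* if the unused links keep the network connected, and *thin* if it spends less than half of every cut. In *Broadcast*, one node must wake up all others. In *Gossip*, every node must learn the whole network and all inputs, after which it can compute any function of them. Table 1 lists our results. The lower bounds use the assumption that nodes sleep until they are contacted.

| Network | Task | Necessary connectivity | Sufficient connectivity |
|---|---|---|---|
| Reciprocal pigeons | thin Gossip, one initiator | $\Omega(\log n)$, Thm. 4 | $O(\log n)$, Thm. 2 |
| Pads | safe or thin Broadcast | $\Omega(\log n)$, Thm. 4 | $O(\log n)$, Thm. 1 |
| Pads | safe or thin Gossip | $\Omega(\log n)$, Thm. 4 | $O(\log^4 n)$, Thm. 3 |
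| General pigeons | thin Broadcast | $\Omega(n/\log^2 n)$, Thm. 5 | $O(n)$, Thm. 1 |
| General pigeons | safe Broadcast | $\Omega(\sqrt n/\log n)$, Thm. 5 | $O(n)$, Thm. 1 |

*Table 1: Summary of results for randomized algorithms. In Theorem 3, nodes know the connectivity and a polynomial bound on $n$.*

In the directed model of [5], not knowing the map raises the required connectivity from a constant to a polynomial. For thin Broadcast, releasing a random quarter of the pigeons is within a factor $O(\log^2 n)$ of optimal.

Our main algorithm is for pad networks. There, a message cannot even be acknowledged over the edge that carried it.

**Further Related Work.** Bellitto et al. [4] characterized the optimum of the centrally planned multihop problem. Algorithms for unknown directed networks [9, 10] and for distributed tree packing [6] may use each link repeatedly. We know of no earlier bounds for unknown networks whose single-use links must also leave a connected remainder.

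The links that wake up new nodes form a spanning tree, so our question is related to thin trees. A known $\lambda$-edge-connected graph has a spanning tree containing an $O(\log n/(\lambda\log\log n))$ fraction of every cut [2]. This was improved in [1], and a recent preprint obtains $O(1/\lambda)$ [16]. By Theorem 4, a tree that is grown while the graph is being discovered may have to contain an entire cut, even for some $\lambda=\Omega(\log n)$.

We use several known tools. Cut sampling is due to Karger [12]. Algorithm 2 merges clusters in stages as in [11], and groups them by the method of Linial and Saks [13]. Its analysis borrows expander decomposition for gossip from [7], and meeting in the middle from [8]. Lemma 5 is a direct product argument of the kind used for decision trees [15].

## 2 Model

A *pigeon network* is a directed multigraph on $n\ge2$ nodes. An arc $(u,v)$ is a pigeon held at $u$ whose home is $v$. *Firing* it delivers one message of arbitrary size and deletes the arc. The network is *reciprocal* if there are equally many arcs $(u,v)$ and $(v,u)$ for all $u,v$.

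A *pad network* is an undirected multigraph. Each edge, or *pad*, can be fired once, in either direction, and carries one message of arbitrary size. The two ends of a pad can identify it and share random bits, independently for different pads.

For a nonempty proper node set $S$, the *cut* $\delta(S)$ consists of the pigeons or pads leaving $S$. The network is *$\lambda$-connected* if every cut has at least $\lambda$ members. A run is *safe* if every cut keeps an unused member. It is *thin* if less than half of every cut is used.

Each node initially knows its *record*: its unique identifier, its input, and its incident arcs or pads with the identifiers at their other ends. *Initiators* start on their own, and every other node sleeps until it receives a message. Delays are finite but arbitrary, and local computation is free. Broadcast has one initiator and is complete when all nodes are awake. Gossip is complete when every node knows every record.

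Our lower bounds hold even for an *observer*. This is a central randomized algorithm that sees the records of all awake nodes, and repeatedly fires a pigeon or pad from an awake node. It can simulate any distributed algorithm with one initiator, including synchronous algorithms with shared randomness. It may know the distribution from which the network is drawn. By averaging over its coins, we may then assume that it is deterministic.

"With high probability" means with probability at least $1-n^{-a}$ for an arbitrary fixed $a\geq 1$. Constants may depend on $a$. A *rope* is a bundle of $\lambda$ parallel pigeons or pads.

## 3 Theoretical Results

We start with what plain sampling achieves. The next lemma follows from the Chernoff bound and the fact that a $\lambda$-connected undirected graph has $n^{O(\alpha)}$ cuts of size at most $\alpha\lambda$.

**Lemma 1 (Karger [12]).** *For every $a$ there is a constant $C_a\ge 1$ with the following property. Consider a $\lambda$-connected undirected multigraph with at most $N$ nodes, and let $p\ge C_a\ln N/\lambda$. For each cut, let $X_S$ be binomial with parameters $|\delta(S)|$ and $p$, with arbitrary dependence between different cuts. With probability at least $1-N^{-a}$, every $X_S$ lies between $0.9$ and $1.1$ times its mean.*

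**Theorem 1 (Sampling).** *There is a constant $C$ such that thin Broadcast can be performed with high probability in every $\lambda$-connected pigeon network with $\lambda\ge Cn$, and in every $\lambda$-connected pad network with $\lambda\ge C\log n$.*

*Proof.* Select each pigeon or pad with probability $1/4$, and give each selected pad a random direction. Upon waking, a node fires everything selected that leaves it.

It suffices that every cut has a selected member pointing outwards, and has fewer than half of its members selected. For pigeons, each of the at most $2^n$ cuts violates this with probability $e^{-\Omega(\lambda)}$. For pads, apply Lemma 1 with $p=1/8$ and with $p=1/4$. ∎

### 3.1 Reciprocal Networks

We view each pair of opposite pigeons as one undirected edge. It supports a round trip, which is all that depth-first search needs.

> **Algorithm 1: Reciprocal Gossip**
>
> Let $d$ be the number of pigeons held by the initiator. For $j=0,1,2,\dots$:
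>
> 1. Set $p_j=\min(1,2^j/d)$.
> 2. Send a token on a depth-first search. At each node it considers every unused edge once. If the other end has not been visited in this search, the token follows the edge with probability $p_j$, and later returns by the opposite pigeon.
> 3. The token carries all records seen so far. The search *succeeds* if it visited all neighbors of all the nodes it visited. Stop after the second success.

**Theorem 2.** *There is a constant $C$ such that the following holds in every $\lambda$-connected reciprocal network with $\lambda\ge C\log n$ and one initiator. With high probability, Algorithm 1 solves Gossip in a thin run that uses an $O(\log n/\lambda)$ fraction of every cut. It needs to know neither $n$ nor $\lambda$.*

*Proof.* A successful search visits every node. The first one collects all records and the second one distributes them.

Each search tosses at most one coin per edge. We may therefore draw in advance independent samples $E_j$ of the edges, of rate $p_j$, such that search $j$ explores the unused edges of $E_j$.

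Put $p^*=2C_{a+2}\ln n/\lambda$, and take $C$ so large that $9p^*<1/2$. Let $i$ be the first index with $p_i\ge p^*$. Since $p_0\le1/\lambda<p^*$, we have $p_i<2p^*$.

For $j\in\{i,i+1\}$, the set $E_j\setminus(E_0\cup\dots\cup E_{j-1})$ is a sample of rate at least $p_j(1-p_j)\ge p^*/2$. By Lemma 1, both sets are connected and spanning with high probability. The algorithm then stops by search $i+1$.

All used edges lie in $E_0\cup\dots\cup E_{i+1}$, a sample of rate between $p^*$ and $8p^*$. By Lemma 1 again, it contains at most a $9p^*$ fraction of every cut. ∎

### 3.2 Pad Networks

In a pad network, a token cannot return the way it came. We instead grow *clusters* with many disjoint spanning trees. A cluster acts as a single node, at the price of two trees per round.

Assume that the nodes know $\lambda$ and a bound $N\ge n$. They ignore all but $\lambda$ pads between any two nodes. This leaves a $\lambda$-connected network with at most $\lambda N^2/2$ pads, and we work in that network from now on.

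Let $\ell=\lceil\log_2N\rceil$ and $r=\lceil200\ln(200N)\rceil$. The algorithm has $L=\lceil(a+3)\ell\rceil$ stages. A stage has $3r+2$ *blocks* of $B=c\ell^2$ rounds each, where $c$ is a large even constant. Put
$$R=(3r+2)B,\qquad k=2LR,\qquad p_0=10k/\lambda,\qquad p_1=3R/\lambda .$$

Using its shared bits, each pad receives at most one of the following types:

- *tree pad*, with probability $p_0$;
- *stage-$i$ pad*, with probability $p_1$ for each $i\le L$, together with a uniformly random round of that stage and a random direction;
- *alarm pad*, with probability $p_1$, together with a random direction.

These labels are added to the records. The total probability of receiving a type is $O(\log^4N/\lambda)$, and pads without a type are never used.

The clusters partition the nodes. Each has $k$ numbered, pairwise disjoint spanning trees of tree pads. All its members know its *dossier*, which consists of its nodes, their records and these trees. Its *name* is its smallest identifier.

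Rounds are numbered consecutively across stages. In round $t$, a node does the following.

1. It sends all it knows over its outgoing round-$t$ pads to other clusters.
2. It waits for its incoming round-$t$ pads from other clusters.
3. It helps to gather the cluster's knowledge at the member with the smallest identifier along tree $2t-1$, and to distribute it along tree $2t$.

Early messages are stored unread until their round. Information thus follows every *journey*, that is, every directed path of stage pads between clusters whose rounds strictly increase.

> **Algorithm 2: Pad Gossip**
>
> Upon waking, a node fires its outgoing alarm pads and becomes a singleton cluster. In each stage, every cluster $X$ proceeds as follows.
>
> 1. *One block.* Spread dossiers. Then call another cluster $Y$ a *partner* if the dossiers received exhibit, within every later block of this stage, journeys from $X$ to $Y$ and from $Y$ to $X$.
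> 2. *One block.* Spread the lists of partners. Let $\Gamma$ be the graph joining two clusters if one calls the other a partner.
> 3. *$r$ blocks.* Draw an integer radius $\rho_X\le r$ with $\Pr[\rho_X\ge j]=(199/200)^j$ for $0\le j\le r$. Spread radii and $\Gamma$-neighborhoods. The *label* of $X$ is the largest name of a cluster $Y$ with $\operatorname{dist}_\Gamma(X,Y)\le\rho_Y$.
> 4. *$2r$ blocks.* Spread labels and dossiers. Clusters with equal labels form a *group*.
> 5. Within the group, as long as some set of at least two clusters is joined by $k$ disjoint spanning trees of tree pads, merge such a set. Tree $j$ of the merged cluster consists of tree $j$ of each part and the $j$-th joining tree. All choices follow a fixed rule that looks only at the clusters and the tree pads.

Let $\mathcal E$ be the event that, in every cut, each of the following counts lies between $0.9$ and $1.1$ times its mean: tree pads, stage-$i$ pads for each $i$, outward alarm pads, and pads that have a type. By Lemma 1, $\Pr[\mathcal E]\ge1-N^{-a}/2$ when $c$ is large. The event does not depend on the rounds or directions of stage pads.

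The number of pads between the parts of a partition is half the sum of their cuts. The estimates for tree pads and stage pads therefore hold for partitions as well.

**Lemma 2.** *Given $\mathcal E$, every node completes all rounds, no pad is used twice, and the members of each cluster agree on its dossier. The clusters do not depend on the message delays.*

*Proof.* Every cut has an outward alarm pad, so all nodes wake up. We proceed by induction over the rounds.

Both ends of a stage pad know its round, its direction, and whether it joins different clusters. Nodes fire these pads before they wait, so every round finishes. What a node has read by the end of a round does not depend on the delays.

If $X$ calls $Y$ a partner, then $Y$ learns this in Step 2. Every later block carries information both ways over every edge of $\Gamma$. Hence Step 3 computes the labels correctly.

Two members of a group are at distance at most $2r$ in $\Gamma$. After Step 4, each member therefore knows the entire group, and all members perform the same merges. The joining pads have never been inside a cluster, so they are unused. Thus the trees remain disjoint, and those numbered above $2t$ are still unused after round $t$. ∎

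Next we show that partners are plentiful. In a multigraph, let $\operatorname{vol}(S)$ be the sum of the degrees in $S$. Call a vertex set $P$ *$\varphi$-expanding* if every $S\subseteq P$ with $\operatorname{vol}(S)\le\operatorname{vol}(P)/2$ has at least $\varphi\operatorname{vol}(S)$ edges to $P\setminus S$.

**Lemma 3.** *Let $H$ have $M$ edges and minimum degree at least $2R$. Give each edge independently one of $R$ rounds and one of two directions, uniformly. Let $P$ be $\varphi$-expanding, where $\varphi\le1$, and let $u,v\in P$. A given window of $2\tau$ rounds contains a journey from $u$ to $v$ inside $P$ with probability at least $1-2Me^{-\varphi\tau/8}$.*

*Proof.* Let $S_j$ be the set reached from $u$ inside $P$ in the first $j$ rounds of the window. In each round, we test only whether each edge from $S_j$ to $P\setminus S_j$ has the current round and the outward direction. Such an edge has failed all its earlier tests. Given the past, these edges therefore pass independently, each with probability at least $1/(2R)$.

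Suppose that $V=\operatorname{vol}(S_j)\le\operatorname{vol}(P)/2$. For $w\in P\setminus S_j$, let $e_w$ count its edges to $S_j$, and let $I_w$ indicate that $w\in S_{j+1}$. Put $g_w=\max(e_w,2R)$. Then $g_w\le\min(\deg w,V)$, and
$$\mathbb E I_w\ge1-e^{-e_w/(2R)}\ge \frac{e_w}{2g_w}.$$
Let $Y=\min(1,\sum_w g_wI_w/V)$. We have $Y\ge1-\prod_w(1-g_wI_w/V)$ and $\sum_w e_w\ge\varphi V$. By independence,
$$\mathbb EY\ge1-e^{-\varphi/2}\ge\varphi/4 .$$
Moreover, $1/\operatorname{vol}(S_{j+1})\le 1/(V(1+Y))\le(1-Y/2)/V$.

Define $Z_j=1/\operatorname{vol}(S_j)$ while $\operatorname{vol}(S_j)\le\operatorname{vol}(P)/2$, and $Z_j=0$ afterwards. We obtain $\mathbb EZ_\tau\le(1-\varphi/8)^\tau$. A nonzero $Z_\tau$ is at least $1/M$. Hence $S_\tau$ has more than half the volume of $P$, except with probability $Me^{-\varphi\tau/8}$.

Reversing time and directions gives the same bound for the set that reaches $v$ in the last $\tau$ rounds. Two sets with more than half the volume intersect. ∎

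**Lemma 4.** *Fix the types and alarm directions so that $\mathcal E$ holds, and fix all random choices for the earlier stages. Suppose that $m$ pads, with or without a type, join different clusters before stage $i$, and that $m'$ do so afterwards. Then $\mathbb Em'\le m/2$.*

*Proof.* Assume $m>0$. Let $H$ be the multigraph of stage-$i$ pads between the clusters. By $\mathcal E$, its minimum degree is at least $0.9p_1\lambda\ge2R$, and it has $M\le1.1p_1m\le2RN^2$ edges. Their rounds and directions have not influenced any earlier decision, so they are still independent and uniform.

*Expanding pieces.* Put $\varphi=1/(200\log_2(2M))$. Starting from the whole vertex set of $H$, split any piece that is not $\varphi$-expanding along a violating set $S$. Pay for the cut edges by charging $\varphi$ to each edge end in $S$.

An edge end is charged at most $\log_2(2M)$ times, because the volume of its piece halves each time. So at most $M/100$ edges join different pieces.

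*Partners.* Apply Lemma 3 with $\tau=B/2$ to every block and every ordered pair in a common piece. The total failure probability is at most
$$(3r+2)N^2\cdot2Me^{-\varphi B/16}.$$
This is at most $1/100$ for large $c$, since $\log M=O(\ell+\log c)$.

If there is no failure, every cluster receives all dossiers of its piece in Step 1, and they exhibit the journeys of all later blocks. Every piece is then a clique of $\Gamma$.

*Groups.* Fix an edge $XY$ of $\Gamma$, and first ignore the cap $r$ on the radii. Inspect the balls by decreasing name of their center. The first ball that contains $X$ or $Y$ contains both with probability at least $199/200$, because the radii are memoryless.

The cap changes some radius with probability at most $N(199/200)^r\le1/200$. Hence $X$ and $Y$ get different labels with probability at most $1/100$.

Altogether, at most $3M/100$ edges of $H$ join different groups in expectation. Let $m_g$ be the number of all pads between different groups. By $\mathcal E$,
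$$\mathbb Em_g\le\frac{0.03M}{0.9p_1}\le \frac m{25}.$$

*Merging.* A multigraph with $x\ge2$ vertices and at least $k(x-1)$ edges has a subgraph on at least two vertices with $k$ disjoint spanning trees. Indeed, take a minimal vertex set satisfying these two inequalities. Each partition of it into $b$ parts has at least $k(b-1)$ crossing edges, which is the condition of Nash-Williams and Tutte [14].

Suppose that $n'\ge2$ clusters remain after Step 5, as otherwise $m'=0$. Then at most $kn'$ tree pads join different clusters of the same group. Also $n'\le2m'/\lambda$, by connectivity. Counting the tree pads between clusters gives
$$0.9p_0m'\le1.1p_0m_g+2km'/\lambda=1.1p_0m_g+0.2p_0m'.$$
Thus $m'\le2m_g$, and the lemma follows. ∎

**Theorem 3.** *There is a constant $C$ such that the following holds in every $\lambda$-connected pad network whose nodes know $\lambda$ and a bound $N\ge n$ with $\lambda\ge C\log^4N$. For any nonempty set of initiators, with high probability Algorithm 2 solves Gossip in a thin run that uses an $O(\log^4N/\lambda)$ fraction of every cut.*

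*Proof.* Only pads with a type are used, so $\mathcal E$ gives the bound on every cut.

By Lemma 4, the expected number of pads between different clusters after $L$ stages is at most $2^{-L}\lambda N^2/2$. This number is at least $\lambda$ unless a single cluster remains. By Markov's inequality, several clusters remain with probability at most $N^{-a}/2$. Otherwise all nodes know the dossier of the single cluster, which contains every record. ∎

We now show that logarithmic connectivity is necessary. We use finite one-player games with hidden random data. A game that the player abandons counts as not won.

**Lemma 5.** *Suppose that a player interleaves moves in $b$ games with independent hidden data, and that each move reveals information about one game only. If no strategy wins any single game with probability above $\alpha$, then all games are won with probability at most $\alpha^b$, and none is won with probability at least $(1-\alpha)^b$.*

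*Proof.* Let $u_i$ be the optimal winning probability of game $i$ from its current position. A move changes only one $u_i$, and cannot increase it in expectation. Hence $\prod u_i$ is a supermartingale and $\prod(1-u_i)$ is a submartingale. At the end, the first product is 1 if all games are won, and the second is 0 if some game is won. ∎

**Theorem 4.** *For every $\lambda\ge1$ there is a distribution on $\lambda$-connected pad networks with at most $2^{16\lambda}$ nodes on which every observer completes a safe Broadcast with probability at most $\exp(-2^\lambda)$. The same bound holds for thin Broadcast in reciprocal networks.*

*Proof.* The idea is to make a dead end indistinguishable from a run of bad luck.

*Construction.* Let $K=2^{\lambda+1}$. A *site* is a node $v$ with $K$ private *hubs*. Each hub has $\lambda$ private *ports*. Each port is joined to its hub by a rope and to $v$ by a single edge. The site has one further single edge, its *odd edge*.

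An *arm* is a sequence of sites. Each of the first $K+1$ sites, if it exists, is the last one with probability $1/(K+1)$. Site $K+2$ is always last. At each site other than the last:

- a uniformly random hub, the *forward hub*, is roped to the next site;
- the odd edge leads to a private node that is also roped to the next site.

A *bridge* between nodes $x$ and $y$ consists of two independent arms, whose first sites are roped to $x$ and to $y$, respectively. The odd edges of the two last sites are one and the same edge, the *rung*. The nodes of a bridge get uniformly random distinct identifiers from a pool reserved for it.

A *gadget* consists of $\lambda$ independent bridges between the initiator $x$ and a private node $y$. The network consists of $2^{7\lambda}$ independent gadgets.

An arm has at most $(K+2)(K(\lambda+1)+2)\le2^{3\lambda+4}$ nodes, so $n\le2^{11\lambda+5}\le2^{16\lambda}$. Every node of an arm has $\lambda$ edge-disjoint paths to the node $x$ or $y$ at which the arm starts. The bridges give $\lambda$ disjoint paths from $x$ to $y$. Thus the network is $\lambda$-connected, and the rungs of each gadget form a cut.

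*The game of one bridge.* We help the observer as follows. Each arm has an awake *current* site, initially its first one. A move fires an edge from a current site to a sleeping neighbor.

If that neighbor is a port, its hub and all ports of that hub wake up for free. If this finds the forward hub, or if the move fires an odd edge other than the rung, then all private nodes of the site wake up and the next site becomes current.

The game is won when both last sites are current. It is lost if the rung is fired earlier. When it ends, we reveal the whole bridge. A complete Broadcast that spares the rung wins this game.

While the game lasts, the random identifiers make the sleeping neighbors of a current site indistinguishable. If $j$ of its hubs are still unknown, a move there fires the odd edge with probability $1/(j\lambda+1)$. Otherwise it finds a uniformly random unknown hub. We can therefore draw two independent variables in advance for each of the first $K+1$ positions of an arm:

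- $Z\in\{0,\dots,K\}$ is the number of hubs that would be found before the odd edge is fired.
- $J$ is uniform on $\{1,\dots,K+1\}$. The value $K+1$ means that the site is last. Otherwise, the $J$-th hub found is the forward hub.

We have
$$\Pr[Z=K]=\prod_{j=1}^K\Bigl(1-\frac1{j\lambda+1}\Bigr)\le K^{-1/(\lambda+1)}=\frac12 .$$

Call the first of these positions with $J\ge K$ *critical*. It exists with probability at least $1-e^{-2}>1/2$. Consider the event that both arms have a critical site, that both critical sites have $Z<K$, and that exactly one of them is last. Its probability is at least $1/32$.

On this event, the game cannot be won before the odd edge of a critical site is fired. Until then, everything the observer sees is independent of which critical site is last. So the first such edge is the rung with probability $1/2$. Hence no strategy wins with probability above $63/64$.

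*Amplification.* By Lemma 5, no bridge of a given gadget is won with probability at least $64^{-\lambda}$. If the Broadcast is completed, all rungs of that gadget have then been used.

Apply Lemma 5 again, counting a gadget as won if one of its bridges is won. A safe Broadcast has probability at most
$$(1-64^{-\lambda})^{2^{7\lambda}}\le\exp(-2^\lambda).$$

Finally, replace every pad by two opposite pigeons. The same argument applies. If all rungs of a gadget are fired, at least half of them are fired in the same direction, so the run is not thin. ∎

### 3.3 General Networks

Without symmetry, the linear bound of Theorem 1 is nearly the truth.

**Theorem 5.** *For all integers $\lambda\ge2$ and $1\le\kappa\le\lambda$, there is a distribution on $\lambda$-connected pigeon networks with $O((\lambda^2/\kappa)\log^2\lambda)$ nodes with the following property. Every observer has probability at most $1/\lambda$ of completing a Broadcast that leaves the network $\kappa$-connected.*

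For networks with at most $n$ nodes, the choice $\kappa=1$ shows that safe Broadcast needs $\lambda=\Omega(\sqrt n/\log n)$. Taking $\kappa$ proportional to $\lambda$ shows that retaining any constant fraction of the connectivity needs $\lambda=\Omega(n/\log^2n)$. In particular, this is needed for thin Broadcast.

*Proof.* We hide a node $t$ in a maze, so that the observer must pass through many stations to find it. Each passage risks a pigeon on one of the $\lambda$ paths that connect another node $y$ to the initiator $s$. Set
$$h=\lceil3\log_2\lambda\rceil+5,\qquad T=3\lambda h,\qquad q=\lceil(2\lambda/\kappa)\ln(4T)\rceil .$$
All connections other than ropes are single pigeons.

*Forks.* A fork is a node with pigeons to two children. Each child $c$ has two private nodes $c^-,c^+$ and pigeons $c^-\to c\to c^+$. A fair coin, the *side* of the fork, declares one child *true* and the other a *decoy*. The fork also gets a uniformly random *index* in $\{1,\dots,\lambda\}$. All sides and indices are independent of each other and of the maze below.

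*Stations.* A station has three *slot* nodes, a sequence of $q$ forks, and an *exit* node. Each slot has a pigeon to the first fork. If $c$ is the true child of a fork, then $c^+$ has a pigeon to the next fork, or to the exit if there is no next fork.

*The maze.* There are $h$ layers. The first has $\lambda$ stations, and $s$ has a pigeon to one slot of each. Every later layer has $3\lambda$ stations, so there are at most $T$ stations in all.

Choose $\lambda$ disjoint *routes* uniformly at random, each consisting of one station per layer. Each exit outside the last layer has two pigeons, called *wires*, to slots of the next layer:

- At a route station, a random one of the two wires leads to a random slot of the next station of its route.
- The remaining wires of the layer, at most $5\lambda$, are mapped by a uniformly random injection to the $6\lambda$ slots of the stations that are on no route.

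The exit of the last station of each route has a pigeon to $t$.

*Lifelines.* For each index $j$, *lifeline $j$* is a path from $y$ to $s$. It visits a private first node, then the triples $c^-,c,c^+$ of the decoys of all forks of index $j$ in a fixed order, and then a private last node.

*Ropes.* There is a rope from $t$ to every other node, and a rope to $y$ from every node outside $\{s,t,y\}$.

The network has $O(Tq)=O((\lambda^2/\kappa)\log^2\lambda)$ nodes. The routes give $\lambda$ disjoint paths from $s$ to $t$, and the lifelines give $\lambda$ disjoint paths from $y$ to $s$. Together with the ropes, this makes the network $\lambda$-connected.

Call a lifeline *intact* if none of its pigeons has been fired. Consider the set consisting of $y$ and, for each broken lifeline, the nodes before its first fired pigeon. The only unused pigeons leaving this set are the first pigeons of the intact lifelines. A $\kappa$-connected remainder therefore needs $\kappa$ intact lifelines. Since $2^{-\lambda}\le1/(2\lambda)$, the theorem follows from the next two claims.

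**Claim A.** *The probability that $t$ wakes up while fewer than $\lambda$ exits are awake is at most $1/(2\lambda)$.*

Fix all sides and indices. While $t$ sleeps, an awake slot was woken by $s$ or by its unique wire. The observer thus learns about the maze only from awake exits, each of which reveals at most two wires.

A route station outside the first layer has only one incoming wire. Waking $t$ therefore requires revealing all wires of some route. Until that happens, no awake exit has a pigeon to $t$. We can consequently treat the observer as a decision tree that queries at most $2\lambda$ wires and tries to reveal a whole route.

Consider route $i$, and condition on the stations and wires of the other routes. In each layer after the first, the stations outside those routes have $z=6\lambda+3$ slots. For comparison, let $\Pr_0$ be the distribution that maps all remaining wires of each layer to these $z$ slots by a uniformly random injection.

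Take a transcript $\sigma$ of the decision tree, and a path $\pi$ in it that could be route $i$. Suppose that $\sigma$ reveals $b$ of the remaining wires into some layer, including the wire of $\pi$. This layer contributes
$$\frac1{2z}\prod_{j=1}^{b-1}\frac1{z-2-j}\ \text{ to }\ \Pr[\sigma,\ \text{route } i=\pi],\qquad\text{and}\qquad \frac1z\prod_{j=1}^{b-1}\frac1{z-j}\ \text{ to }\ \Pr\nolimits_0[\sigma].$$
The values $b$ sum to at most $2\lambda$, and $z-2-j\ge4\lambda$. Hence
$$\Pr[\sigma,\ \text{route } i=\pi]\le2^{1-h}\Bigl(1+\frac1{2\lambda}\Bigr)^{2\lambda}\Pr\nolimits_0[\sigma]\le e\,2^{1-h}\Pr\nolimits_0[\sigma].$$

Each station of $\pi$ after the first has exactly one incoming wire in $\sigma$. Thus $\pi$ is determined by its last wire, and $\sigma$ contains at most $2\lambda$ candidates. Different transcripts are mutually exclusive, so their $\Pr_0$-probabilities sum to at most 1. Summing over $\pi$, $\sigma$ and $i$ gives $2e\lambda^22^{1-h}\le1/(2\lambda)$. This proves Claim A.

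**Claim B.** *With probability at least $1-2^{-\lambda}$, there is no moment at which $t$ sleeps, $\lambda$ exits are awake, and $\kappa$ lifelines are intact.*

Fix a set $I$ of $\kappa$ indices and a set $U$ of $\lambda$ stations. Condition on the maze, on all indices, and on the sides of the forks whose index is outside $I$. Stop the run when $t$ wakes up or a lifeline in $I$ breaks.

Consider a fork with index in $I$. Its side affects only the records of the following nodes:

- the nodes $c^-$ and $c^+$ of its two children;
- the next fork or exit;
- the lifeline nodes just before and after its decoy triple.

In the stopped run, all these nodes sleep until one of the fork's two pigeons $c\to c^+$ is fired. Given the past, the first such pigeon therefore belongs to the decoy with probability $1/2$. In that case a lifeline in $I$ breaks.

To wake the exits of $U$, the observer must take this risk at every fork of $U$ with index in $I$. If there are $X$ such forks, it succeeds with probability at most $2^{-X}$. Over the choice of indices, $X$ is binomial with parameters $q\lambda$ and $\kappa/\lambda$, so
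$$\mathbb E\,2^{-X}=\Bigl(1-\frac\kappa{2\lambda}\Bigr)^{q\lambda}\le(4T)^{-\lambda}.$$
There are at most $2^\lambda$ choices of $I$ and at most $T^\lambda$ choices of $U$. A union bound proves Claim B, and with it the theorem. ∎

Polynomial connectivity is also sufficient for Gossip with one initiator. A token can repeatedly follow a simple path of unused pigeons through visited nodes to an unvisited node, and finally distribute the map along an out-tree. This uses fewer than $n^2$ pigeons, so it is feasible and safe whenever $\lambda\ge n^2$.

## 4 Future Work

Several gaps remain. In general networks, the threshold for safe Broadcast lies between $\Omega(\sqrt n/\log n)$ and $O(n)$, and our upper bound for Gossip is quadratic. In pad networks, we do not know whether Gossip needs more connectivity than Broadcast. In reciprocal networks, Theorem 4 rules out only thin runs, so constant connectivity might suffice for safe ones.

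A natural intermediate class consists of networks in which every loft holds as many pigeons as it has bred. Sampling handles Broadcast there, but we do not know whether polylogarithmic connectivity suffices for Gossip. It would also be interesting to see how the bounds change when all nodes start awake.

Finally, our Gossip algorithms ask a single bird to carry a map of the entire network. Smaller messages would be welcome, not least to the bird.

## References

[1] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. FOCS 2015.

[2] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. SODA 2010.

[3] J. Bang-Jensen, Y. Jian, Y. Lu, and Y. Wang. Arc-disjoint in- and out-branchings with prescribed roots. arXiv:2612.48751.

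[4] T. Bellitto, J. Bouton Popper, J. Cauvi, B. Escoffier, and R. Maistre-Matus. Designing sparse temporal graphs satisfying connectivity requirements. arXiv:2604.27227.

[5] M. Bentert, S. Kutten, D. Melnyk, T. Milentijević, and S. Schmid. The Carrier Pigeon Internet Protocol: An algorithmic (and lighthearted) perspective. arXiv:2605.09432.

[6] K. Censor-Hillel, M. Ghaffari, and F. Kuhn. Distributed connectivity decomposition. PODC 2014.

[7] K. Censor-Hillel, B. Haeupler, J. Kelner, and P. Maymounkov. Global computation in a poorly connected world: Fast rumor spreading with no dependence on conductance. STOC 2012.

[8] F. Chierichetti, S. Lattanzi, and A. Panconesi. Almost tight bounds for rumour spreading with conductance. STOC 2010.

[9] X. Deng and C. H. Papadimitriou. Exploring an unknown graph. FOCS 1990.

[10] E. Gafni and Y. Afek. Election and traversal in unidirectional networks. PODC 1984.

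[11] R. G. Gallager, P. A. Humblet, and P. M. Spira. A distributed algorithm for minimum-weight spanning trees. ACM TOPLAS 5(1), 1983.

[12] D. R. Karger. Random sampling in cut, flow, and network design problems. Mathematics of Operations Research 24(2), 1999.

[13] N. Linial and M. Saks. Low diameter graph decompositions. Combinatorica 13(4), 1993.

[14] C. St. J. A. Nash-Williams, Edge-disjoint spanning trees of finite graphs; and W. T. Tutte, On the problem of decomposing a graph into $n$ connected factors. Both in Journal of the London Mathematical Society 36, 1961.

[15] N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. FOCS 1994.

[16] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, September 2026.
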